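# Competing with the Best Oblique Subdivision in Lagrangian Dual Branch and Bound for Bilinear Matrix Inequalities with Few Complicating Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bilinear Matrix Inequality (BMI) eigenvalue problems with a fixed number $n\ge2$ of complicating variables. The other variables range over a bounded, strictly feasible Linear Matrix Inequality (LMI) set. Given a level $\gamma$ and a tolerance $\varepsilon$, the task is to find either a point of value at most $\gamma+\varepsilon$ or Lagrange multipliers that prove the lower bound $\gamma-\varepsilon$. One oblique cut may suffice where every rectangular subdivision needs order $\varepsilon^{1-n}$ cells.

Let $T$ be the size of the smallest branch and bound tree that settles the given level, with cuts in arbitrary directions and a bounded number of facets and children per cell. For every $\theta>0$ we give a randomized algorithm that solves $O(T^{n/2+\theta}L)$ LMI problems in expectation, where $L$ is logarithmic in the ratio of a Lipschitz constant to $\varepsilon$. The exponent $n/2$ is optimal among algorithms that see the instance only through an LMI solver.

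A simpler algorithm takes expected time polynomial in the input length and in the least number of multipliers that prove the bound $\gamma$. The degree of this polynomial cannot be independent of $n$, unless the clique problem has a randomized fixed-parameter algorithm.

## 1 Introduction

The BMI eigenvalue problem is

$$f^*=\min_{x\in X}f(x),\qquad f(x)=\min_{y\in Y}\lambda_{\max}(A(x,y)),\tag{1}$$

$$A(x,y)=A_0(x)+\sum_{j=1}^m y_jA_j(x),\qquad X=[0,1]^n,\qquad Y=\Big\{y:\ G_0+\sum_{j=1}^m y_jG_j\le0\Big\}.\tag{2}$$

All matrices are symmetric, the $A_j$ are affine in $x$, and $Y$ is assumed bounded and strictly feasible. A target value for a linear objective can be included as one more diagonal entry of $A$. In applications such as joint structure/controller design, $m$ is large and the number $n$ of complicating variables is small. Small $n$ does not make the problem easy: bilinear problems are NP-hard already with one complicating variable [7, 19].

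Goh et al. [13] applied branch and bound (BB) in the space of all variables, and Beran et al. [5] used a Benders decomposition. Tuan, Apkarian and Nakashima [23] branch on $x$ alone and bound each cell by a Lagrange dual, which is a single LMI problem. They prove convergence under exhaustive subdivision and discuss both rectangles and simplices. They also report that a good solution tends to appear early, so that most of the work goes into proving that it is good.

One multiplier can dispose of a large cell of any shape and orientation. The work therefore depends on how well the subdivision fits the instance, and Proposition 1 shows that a poor fit can cost a factor exponential in $\log(1/\varepsilon)$. Better branching points do not repair this, because the *directions* of the cuts matter. We ask how close an algorithm can come to the best subdivision, which it does not know.

Earlier analyses of Lagrangian BB give convergence [4, 12, 23] or the order at which the gap closes on shrinking cells [16]. They make no comparison with the best tree. Nearly instance-optimal methods exist for Lipschitz optimization [2], where the regions eliminated are balls and there is no orientation to find. In integer programming, even strong branching can be exponentially worse than the best tree [11]. We know of no previous guarantee relative to the best oblique subdivision.

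In this paper we study the following task.

**Level problem.** Given $\gamma$ and $\varepsilon>0$, return either

- (a) a point $(x,y)\in X\times Y$ with $\lambda_{\max}(A(x,y))\le\gamma+\varepsilon$, or
- (b) a list of multipliers $Z$ whose dual functions $\varphi_Z$, defined in (3), satisfy $\max_Z\varphi_Z\ge\gamma-\varepsilon$ on $X$.

Proving that an incumbent is nearly optimal is one level problem, and bisection on $\gamma$ reduces (1) to logarithmically many.

Section 2 defines two benchmarks. The first, $T$, is the least number of leaves of a tree that settles the level, with a bounded number of facets and children per cell. The second, $\kappa$, is the least number of multipliers that prove $f^*\ge\gamma$, with no restriction on the geometry. We prove the following.

1. For fixed $n$, the level problem is solvable in expected time polynomial in the input length and $\kappa$ (Theorem 1).
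2. For fixed $n\ge2$ and $\theta>0$, it is solvable with an expected $O(T^{n/2+\theta}L)$ LMI problems (Theorem 2). For $n=2$, the case of the design example in [23], this is almost linear in $T$.
3. The exponent $n/2$ cannot be lowered by any algorithm that sees the instance only through an LMI solver (Theorem 3).
4. Even with full access to the data, the degree of the running time must depend on $n$, unless clique has a randomized fixed-parameter algorithm (Theorem 4).

Sections 3 and 4 contain the algorithms, and Section 5 the lower bounds.

Matrix inequalities are in the semidefinite order, and $\hat x=(x,1)$. An affine function, or its zero hyperplane, *crosses* a set if it takes both strictly positive and strictly negative values there. Simplices may have any dimension. Except in Theorem 4, implied constants may depend on $n$, on $\theta$ and on the integer $q$ defined below, but on nothing else.

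## 2 The dual bound and its best subdivisions

A *multiplier* is a matrix $Z\ge0$ with $\operatorname{Tr}Z=1$. For compact $M\subset X$ put

$$\varphi_Z(x)=\min_{y\in Y}\operatorname{Tr}(ZA(x,y)),\qquad \psi(M)=\max_Z\min_{x\in M}\varphi_Z(x).\tag{3}$$

Let $\Lambda\ge\varepsilon$ be a known constant with $\|A(x,y)-A(x',y)\|\le\Lambda\|x-x'\|_\infty$ for $y\in Y$. Set

$$\delta=\varepsilon/(2\Lambda),\qquad L=\log_2(1/\delta).$$

For statements about running time, the data are rational and include a ball inside $Y$ and a ball containing it. The convex problems below can then be solved to the required accuracy in polynomial time [14].

**Lemma 1.** *Each $\varphi_Z$ is concave and $\Lambda$-Lipschitz, and $\max_Z\varphi_Z=f$. For a polytope $M$, $\psi(M)$ is the largest $t$ for which there are a multiplier $Z$ and matrices $\Gamma_x\ge0$ such that, at every vertex $x$ of $M$,*

$$\operatorname{Tr}(ZA_0(x))+\operatorname{Tr}(\Gamma_xG_0)\ge t,\qquad \operatorname{Tr}(ZA_j(x))+\operatorname{Tr}(\Gamma_xG_j)=0\quad(1\le j\le m).$$

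*Proof.* The function $\varphi_Z$ is a minimum of $\Lambda$-Lipschitz affine functions. The minimax theorem gives $\max_Z\varphi_Z=f$. By concavity, the minimum over $M$ is attained at a vertex. Apply semidefinite duality to the minimum over $Y$ at each vertex. □

By weak duality, the bounds of [23], applied to (1), do not exceed $\psi$. Any cell that they delete at level $\gamma$ is therefore settled in the following sense.

A set $M\subset X$ is *settled* if $\psi(M)\ge\gamma$, or if $f\le\gamma+\varepsilon/2$ throughout $M$. Subsets of settled sets are settled. By Lemma 1, so is every set of $\ell_\infty$-diameter at most $\delta$.

Fix an integer $q\ge2n+2$. A *$q$-tree* is a tree of full-dimensional polytopes with root $X$ such that:

- each node is defined by at most $q$ linear inequalities, with arbitrary real coefficients;
- each internal node has between 2 and $q$ children, which have disjoint interiors and whose union is that node.

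For suitable $q$ this includes the usual rectangular and simplicial schemes. Define

$$T=\text{the least number of leaves of a finite $q$-tree whose leaves are all settled},$$

$$\kappa=\text{the least number of multipliers with }\max_i\varphi_{Z_i}\ge\gamma\text{ on }X.$$

The number $T$ is always finite, and $\kappa$ is finite if $f^*>\gamma$. When $f^*>\gamma+\varepsilon/2$, $T$ is simply the size of the smallest $q$-tree that proves $f^*\ge\gamma$.

Our examples use one construction. Given polyhedra $C_i=\{x:g_{il}(x)\ge0\ \forall l\}$ that cover $X$, take

$$A(x,y)=\operatorname{diag}_i\Big(\sum_l y_{il}\,g_{il}(x)\Big),\qquad Y=[0,1]^m.\tag{4}$$

Then $\varphi_Z=\sum_iZ_{ii}\phi_i$, where $\phi_i=\sum_l\min(0,g_{il})$. Hence $f\equiv0$, and $y=0$ is optimal at every $x$.

**Proposition 1.** *For small $\varepsilon$, there is an instance with $m=2$, $\Lambda\le n$ and $T,\kappa\le2$ for which every cover of $X$ by settled rectangles has $\Omega(\varepsilon^{1-n})$ members. Likewise, given an infinite $q$-tree whose diameters tend to zero along every branch, there is such an instance for which $\Omega(\varepsilon^{1-n})$ of its nodes are unsettled.*

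*Proof.* Apply (4) to the half-spaces $g\ge0$ and $-g\ge0$, and let $\gamma=-2\varepsilon$. Then $T,\kappa\le2$. One diagonal entry of $Z$ is at least $1/2$, so a set is unsettled if $g$ takes values above $4\varepsilon$ and below $-4\varepsilon$ on it.

For the first claim take $g=\sum_i x_i-n/2$. A settled rectangle meets $\{g=0\}$ only within $O(\varepsilon)$ of its top or bottom corner, so $\Omega(\varepsilon^{1-n})$ are needed.

For the second, the highest nodes of diameter at most $9\varepsilon$ cover $X$. They have $\Omega(\varepsilon^{-n})$ parents, each of diameter above $9\varepsilon$. Take $g=x_i-b$, with $i$ and $b\in[0,1]$ uniformly random. Each parent is then unsettled with probability at least $\varepsilon/n$. □

The algorithms use the BMI only through the following operation.

**Test of a simplex $M$.** Using a fixed deterministic solver, compute $Z$ and $t$ with

$$\psi(M)-\varepsilon/2\le t\le\min_M\varphi_Z.$$

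If $t\ge\gamma-\varepsilon/2$, then $M$ *passes*. Otherwise compute an $\varepsilon/2$-optimal $y\in Y$ at a vertex $x$ of $M$. If $(x,y)$ is an answer of type (a), stop the whole computation. If not, $M$ *fails*.

A test costs at most two LMI problems, and **a settled simplex never fails**.

## 3 A volume reduction method

We use three known results. The constructions in the first two take polynomial time for fixed $n$.

**Fact 1** (cuttings [8]). *Given $N$ hyperplanes and $\rho\ge1$, an $n$-dimensional cube is a union of $O(\rho^n)$ simplices, each crossed by at most $N/\rho$ of the hyperplanes.*

**Fact 2** (simplicial partitions [18]). *Given $N$ points in $R^n$ and $\rho\ge1$, the points can be split into $O(\rho^n)$ classes, each enclosed in a possibly unbounded simplex. This can be done so that, for every hyperplane, the classes whose simplices it crosses contain at most $N/\rho$ points in total.*

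**Fact 3** (uniform convergence [6, 24]). *Unions of $K$ simplices in $R^n$ have VC dimension $O(K\log K)$. Hence, for large $K$ and any distribution, with probability at least $0.9$ a sample of $K^2$ independent points estimates the probabilities of all such unions to within $1/8$.*

We also need an elementary observation.

(†) *An affine function that is nonnegative at a relative interior point of a convex set, and does not cross the set, is nonnegative on all of it.*

The method keeps the part $\Omega$ of $X$ that is not yet certified and repeatedly halves its volume. It calls a *covering procedure* with a parameter $\rho$ and a budget $K(\rho)=C\rho^a$, where $C$ and $a$ are constant positive integers.

The procedure receives a set $P\subset X$ of $K(\rho)^2$ points and makes at most $K(\rho)$ tests. Its other work is polynomial in $\rho$ and the bit length of $P$. It *succeeds* if it finds an answer of type (a), or if the simplices that pass contain at least $3/4$ of $P$.

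**Algorithm**

- *Initialization.* Set $\Omega=X$ and $J=\lfloor nL\rfloor+1$. Let $\rho$ be a sufficiently large constant power of 2.
- *Step 1.* Put $N=K(\rho)^2$ and $B=\lceil\log_2(N^3/\delta^n)\rceil$. Draw $N$ independent uniform points of $\Omega$, and round their coordinates down to multiples of $2^{-B}$.
- *Step 2.* If the rounded points are distinct, run the covering procedure on them.
- *Step 3.* Remove the passed simplices from $\Omega$ and store their multipliers. If $\operatorname{vol}\Omega<\delta^n$, return all stored multipliers.
- *Step 4.* If $8J\log_2\rho$ rounds have been made with the present $\rho$, double $\rho$. Go to Step 1.

**Proposition 2.** *Every answer returned is correct. Suppose there are $\rho_*\ge2$ and a set $\mathcal H$ of at most $K(\rho_*)$ hyperplanes such that the procedure succeeds with probability at least $0.9$ whenever $\rho\ge\rho_*$ and no point of $P$ lies on a member of $\mathcal H$. Then the expected number of tests is $O(K(\rho_*)L\log\rho_*)$, and the expected work outside the tests is polynomial in $\rho_*$ and $L$.*

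*Proof.* Every $x\in X$ lies in a cube of side $\delta$ contained in $X$. If $\operatorname{vol}\Omega<\delta^n$, this cube meets a passed simplex. The multiplier of that simplex satisfies

$$\varphi_Z(x)\ge\gamma-\varepsilon/2-\Lambda\delta=\gamma-\varepsilon.$$

This proves correctness.

Consider a round with $\rho\ge\rho_*$, and write $K=K(\rho)$. Since $\operatorname{vol}\Omega\ge\delta^n$, a uniform point of $\Omega$ lies within $\sqrt n\,2^{-B}$ of a given hyperplane with probability $O(N^{-3})$. It rounds to a given point with probability at most $N^{-3}$. Thus, with probability $1-O(1/N)$, the rounded points are distinct and avoid $\mathcal H$.

With probability at least $1/2$, therefore, the procedure succeeds and the conclusion of Fact 3 holds for the rounded distribution. Unless the computation has stopped, the union of the passed simplices then has probability at least $5/8$ under that distribution. Rounding changes membership in this union only near its $O(K)$ defining hyperplanes. So the union contains a fraction at least $5/8-O(K/N^3)\ge1/2$ of $\Omega$.

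After $J$ such rounds the algorithm stops. By Hoeffding's inequality, it survives all rounds at a given $\rho\ge\rho_*$ with probability at most $e^{-J\log_2\rho}\le1/\rho$. It therefore survives $j$ successive values $\rho\ge\rho_*$ with probability at most $2^{-j(j-1)/2}$. The cost grows only polynomially with $\rho$, so the expectations are as stated.

Finally, for fixed $n$, the volume of the part of $\Omega$ in a dyadic cube is computable exactly in polynomial time from the arrangement of the defining hyperplanes. Step 1 is implemented by descending through $B$ levels of dyadic cubes, with probabilities proportional to these volumes. The simplices of a round are built only from that round's rounded points, so bit lengths do not accumulate. □

The regions $\{\varphi_Z\ge\gamma\}$ may be curved and may overlap. The next lemma replaces them by few simplices. A shrinking to polytopes was obtained for up to three sets in [17], where it is also expected to hold in general. Our proof is a standard nerve argument.

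**Lemma 2.** *If $\kappa$ closed convex sets $C_i\subset X$ cover $X$, then $X$ is covered by $O(\kappa^{n+1})$ full-dimensional simplices, each contained in some $C_i$.*

*Proof.* For each index set $I$ and face $F$ of $X$, choose a point $p(I,F)\in F\cap\bigcap_{i\in I}C_i$ if this intersection is nonempty. If it is empty, compactness shows that no sufficiently small set meets $F$ and all the $C_i$ with $i\in I$.

Take a sufficiently fine triangulation of $X$, and label each vertex by a set $C_i$ containing it. For a simplex $\tau$ of the triangulation, let $I(\tau)$ be its set of labels and $F(\tau)$ the smallest face of $X$ containing it. Then $p(I(\tau),F(\tau))$ exists. Map the barycenter of $\tau$ to this point, and extend affinely over the barycentric subdivision.

This map sends every face of $X$ into itself. Its linear homotopy to the identity therefore preserves $\partial X$, so it has degree one and is onto.

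The simplex associated with a flag $\tau_0\subset\dots\subset\tau_n$ is mapped onto the convex hull of $n+1$ points, all in the set that labels $\tau_0$. This image is determined by $n+1$ labels and $n+1$ faces of $X$, so there are $O(\kappa^{n+1})$ images. The full-dimensional ones have a closed union of full measure, and hence cover $X$. □

**Theorem 1.** *For fixed $n\ge2$ there is a randomized algorithm for the level problem whose answers are always correct and which has the following properties.*

*(i) If there are $H\ge1$ hyperplanes such that every simplex in $X$ crossed by none of them is settled, it makes an expected $O(H^nL\log 2H)$ tests.*

*(ii) If $\kappa<\infty$, it makes an expected $O(\kappa^{n(n+1)}L\log2\kappa)$ tests, and its expected time is polynomial in $\kappa$ and the input length.*

*It is given neither $H$ nor $\kappa$.*

*Proof.* The covering procedure applies Fact 2 to $P$, intersects the enclosing simplices with $X$, triangulates the intersections, and tests all $O(\rho^n)$ pieces. If $\rho\ge4H$, the classes crossed by the $H$ hyperplanes contain at most a quarter of $P$. The pieces of the other classes do not fail. Proposition 2, with $\mathcal H=\emptyset$, gives (i).

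For (ii), apply Lemma 2 to $C_i=\{x\in X:\varphi_{Z_i}(x)\ge\gamma\}$, and take the $O(\kappa^{n+1})$ facet hyperplanes of the resulting simplices. Suppose none of them crosses $M$. A relative interior point of $M$ lies in one of the simplices, and by (†) so does all of $M$. Thus $M$ is settled, and (i) applies. □

In particular, (i) applies to any BB tree with settled leaves that makes $H$ hyperplane cuts, however many facets its cells have.

## 4 The exponent $n/2$

We now build a better covering procedure. It searches a hierarchy of candidate cells of many orientations, and samples the descendants of a candidate before committing to it. Three lemmas prepare the construction.

Fix a $q$-tree with $T$ settled leaves, to be used only in the analysis. Let $\mathcal H$ consist of the at most $2qT$ hyperplanes that define its nodes. Call a point of $X$ *generic* if it lies on none of them. A generic point lies in exactly one leaf, and the other nodes containing it are the ancestors of that leaf.

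Let $\nu(\Delta)$ be the number of leaves that contain a generic point of $\Delta$, and put $p=q(q+1)$.

**Lemma 3.** *Let $r,t$ be positive integers with $\nu(\Delta)\le rt$. There are $O(r)$ polytopes $S_i$, each defined by at most $p$ inequalities, such that every generic point lies in exactly one of them and $\nu(\Delta\cap S_i)\le t$.*

*Proof.* Put a token on each leaf counted by $\nu(\Delta)$. While more than $t$ tokens remain, take a lowest node with more than $t$ tokens below it, mark its children, and remove those tokens. There are fewer than $r$ such steps. Then mark the root.

Assign each leaf to its lowest marked ancestor, possibly itself. Each marked node receives at most $t$ of the leaves that originally had tokens. This remains true after we also mark the lowest common ancestors of all pairs of marked nodes. There are now $O(r)$ marked nodes, and they are closed under taking lowest common ancestors.

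Let $Q$ be marked. The subtree of each child of $Q$ has at most one highest marked node. Call these nodes $Q_1,\dots,Q_j$, where $j\le q$. The generic points of $Q\setminus\bigcup_l Q_l$ are exactly those whose leaves are assigned to $Q$.

Form the arrangement of the at most $p$ hyperplanes defining $Q,Q_1,\dots,Q_j$. Keep its closed full-dimensional cells that lie in $Q$ and in no $Q_l$. There are $O(1)$ of these for each $Q$, and together they form the required family. □

The next lemma supplies candidates that can imitate any such polytope. It adapts the multilevel range searching structures of [9]. Let $k\ge1$ be a constant integer, to be chosen from $\theta$, and put

$$c=(n-1)k+np+1.$$

**Lemma 4.** *Given a finite nonempty set $P\subset R^n$ and $\rho\ge2$, one can construct in polynomial time a set $E\subset P$ with $|E|=O(|P|/\rho)$ and an indexed family of pairs $(P_w,\Delta_w)$ such that:*

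*(i) $\Delta_w$ is defined by at most $p(n+1)$ inequalities, $P_w\subset P\cap\Delta_w$, and $|P_w|\ge|P|/\rho^{k+1}$;*

*(ii) every point lies in at most $\rho^c$ of the sets $P_w$;*

*(iii) for every polyhedron $S$ defined by at most $p$ inequalities, some pairwise disjoint sets $P_w$ with $\Delta_w\subset S$ cover all but $O(|P|/\rho^{k+1})$ points of $(P\cap S)\setminus E$.*

*Proof.* Build a tree of states $(j,i,Q,\Delta)$, starting from $(0,0,P,R^n)$. A state is final if $j=p$ or $i=k+1$.

At any other state, apply Fact 1 on each facet of $[-1,1]^{n+1}$ to the functions $a\mapsto\langle a,\hat x\rangle$, $x\in Q$. Let $\sigma$ range over the $O(\rho^n)$ resulting simplices and their faces. Put

$$\sigma^*=\{x:\langle a,\hat x\rangle\ge0\ \ \forall a\in\sigma\},\qquad Q_\sigma=\{x\in Q:\ \langle\cdot,\hat x\rangle\text{ crosses }\sigma\}.$$

The polyhedron $\sigma^*$ is defined by at most $n+1$ inequalities, and $|Q_\sigma|\le|Q|/\rho$. For each $\sigma$, create two successors:

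$$(j+1,\,i,\,Q\cap\sigma^*,\,\Delta\cap\sigma^*)\qquad\text{and}\qquad(j,\,i+1,\,Q_\sigma,\,\Delta).$$

Every state has $Q\subset\Delta$ and $|Q|\le|P|\rho^{-i}$. The states with $j=p$ have $i\le k$, and there are $O(\rho^{n(p+i)})$ of them for each $i$. Their sets $Q$ therefore have total size $O(|P|\rho^{c-1})$.

Let $E$ consist of the points lying in more than $\rho^c$ of these sets, so that $|E|=O(|P|/\rho)$. Output $(Q\setminus E,\Delta)$ for each state with $j=p$ and $|Q\setminus E|\ge|P|/\rho^{k+1}$. This gives (i) and (ii).

For (iii), write $S=\{x:\langle a_l,\hat x\rangle\ge0,\ 1\le l\le p\}$ with $\|a_l\|_\infty=1$, repeating inequalities if necessary. Start at the root. At a non-final state $(j,i,Q,\Delta)$, choose $\sigma$ with $a_{j+1}$ in its relative interior, and follow both successors. Their point sets are disjoint and, by (†), cover $Q\cap S$. Also, $\sigma^*$ lies in the half-space defined by $a_{j+1}$.

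We reach at most $2^{p+k+1}$ final states, whose point sets are disjoint and cover $P\cap S$. Those with $j=p$ have $\Delta\subset S$. Each one that is not output has at most $|P|/\rho^{k+1}$ points outside $E$. □

Candidates overlap, and many that pass their tests may be redundant. We must select few of them while examining only a small part of the family. We use random sampling to thin out a greedy cover, in the spirit of local algorithms for set cover [15].

**Lemma 5.** *Let $U_w\subset P_w\subset P$ for $w\in W$. Suppose that $|P_w|\ge|P|/R$ and that every point lies in at most $\rho^c$ of the $P_w$. The $P_w$ are known, while the $U_w$ are accessible only by probes "is $x\in U_w$?". Let $0<\eta<1/3$, and let $s$ be a positive integer.*

*There is a randomized rule defining $I\subset W$ and $U=\bigcup_{w\in I}U_w$ such that, except with probability at most*

$$2|W|e^{-2\eta^2s}+(c+1)^2|P|e^{-s},\tag{5}$$

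*the following hold:*

*(i) $|U_w\setminus U|\le3\eta|P_w|$ for all $w$;*

*(ii) $|I|\le3s\rho R/\eta$;*

*(iii) membership of any $x\in P$ in $U$ can be decided with at most $2(5s^2\rho)^c$ probes;*

*(iv) $I$ can be listed with at most $s|W|\rho^c$ probes.*

*Proof.* Give each $w$ a sample of $s$ independent uniform points of $P_w$. At each stage $i=1,\dots,c$, *call* each $w$ independently with probability $\rho^{i-c}$. All these choices are made in advance. Every index is called at stage $c$.

Put $U^0=\emptyset$. An index $w$ is *live* at stage $i$ if at least $2\eta s$ of its sample points lie in $U_w\setminus U^{i-1}$. The indices that are both live and called enter $I$, and their sets are added to $U^{i-1}$ to form $U^i$. Thus $U=U^c$. An index that has entered $I$, or has ceased to be live, is never live again. So an index can enter $I$ only at its first call.

Let $W_0(x)=\{w:x\in P_w\}$. For $j\ge1$, let $W_j(x)$ consist of the indices that are live at stage $j$ and have $x\in U_w$. These sets decrease with $j$, and $W_j(x)$ does not depend on the calls at stage $j$ or later. Consider three kinds of event.

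1. If $w$ is first called at stage $i$, the frequency of $U_w\setminus U^{i-1}$ in its sample is within $\eta$ of $|U_w\setminus U^{i-1}|/|P_w|$. Given the calls and the other samples, $U^{i-1}$ does not depend on this sample. So the event fails with probability at most $2e^{-2\eta^2s}$.
2. If $j\ge1$ and $|W_j(x)|\ge s\rho^{c-j}$, some member of $W_j(x)$ is called at stage $j$, and hence $x\in U^j$. This fails with probability at most $e^{-s}$.
3. For $0\le j<i$, at most $2\rho^{i-c}|W_j(x)|+s$ members of $W_j(x)$ are called at stage $i$. A binomial variable of mean $\mu$ exceeds $2\mu+s$ with probability at most $e^{(e-1)\mu-2\mu-s}\le e^{-s}$.

All these events hold except with probability (5). Events 2 and 3, together with $|W_0(x)|\le\rho^c$, give

$$x\notin U^j,\ \ j<i\quad\Longrightarrow\quad\text{at most }3s\rho^{i-j}\text{ members of }W_j(x)\text{ are called at stage }i.\tag{6}$$

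(i) If $w\notin I$, it was not live at its first call, and event 1 gives the bound.

(ii) An index entering at stage $i$ has $|U_w\setminus U^{i-1}|\ge\eta|P|/R$. By (6) with $j=i-1$, each point of $U^i\setminus U^{i-1}$ lies in at most $3s\rho$ of the sets entering at that stage. Count incidences and sum over $i$.

(iii) Let $d_i$ be the largest number of probes needed to decide whether $x\in U^i$, so that $d_0=0$. First decide whether $x\in U^{i-1}$. If it is not, take the members of $W_0(x)$ called at stage $i$ and filter them successively for membership in $W_1(x),\dots,W_i(x)$. Then $x\in U^i$ exactly when some member survives.

Deciding whether a member of $W_j(x)$ belongs to $W_{j+1}(x)$ takes at most $1+s+sd_j\le s(d_j+2)$ probes. By (6),

$$d_i\le d_{i-1}+3s^2\sum_{j<i}\rho^{i-j}(d_j+2).$$

Hence the sums $D_i=\sum_{j\le i}(d_j+2)\rho^{-j}$ satisfy $D_0=2$ and $D_i\le5s^2D_{i-1}$. This gives $d_c\le2(5s^2\rho)^c$.

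(iv) Probe every sample point against every $w$ whose set $P_w$ contains it. The answers determine which indices are live at each stage, and so determine $I$. □

We can now prove the main result.

**Theorem 2.** *Fix $n\ge2$, $q\ge2n+2$ and $\theta>0$. There is a randomized algorithm for the level problem whose answers are always correct and which solves an expected*

$$O\big(T^{n/2+\theta}L\big)$$

*LMI problems. Its expected work outside the tests is polynomial in $T$ and $L$, and does not depend on $m$ or the matrix sizes. It is not given $T$.*

*Proof.* We construct a covering procedure for Proposition 2. Put

$$u=\big\lceil\rho^{k^2(n-2)/n}\big\rceil,\qquad \eta=\frac1{24k},\qquad s=\lceil\log^2\rho\rceil.$$

Throughout, $\rho$ exceeds a suitable constant.

*The search tree.* Each node $v$ carries a polytope $\Delta_v$ and a point set $P_v\subset\Delta_v$. The root carries $X$ and $P$, and has height $k$. The children of a node of positive height are obtained by applying Lemma 4 to $P_v$ and intersecting the resulting polyhedra with $\Delta_v$. By Lemma 4(i)–(ii), there are at most $\rho^{c+k+1}$ children. So the tree has size polynomial in $\rho$, and each $\Delta_v$ has $O(1)$ defining inequalities. Building it requires no tests.

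At a node $v$ of height 0, apply Fact 2 to $P_v$ with parameter $\rho u$. For a class with enclosing simplex $\tau$, triangulate $\Delta_v\cap\tau$ into $O(1)$ simplices. Call the class *accepted* if none of these would fail its test. Let $U_v$ be the union of the accepted classes.

At a node $v$ of positive height, apply Lemma 5 to the sets $U_w\subset P_w$ of its children, with $R=\rho^{k+1}$ and fresh random choices. This defines a set $I_v$ of children and a set $U_v\subset P_v$.

These sets are defined implicitly and evaluated only when needed. The bound (5) decays faster than any power of $\rho$. Hence, with probability at least $0.9$, the conclusions of Lemma 5 hold at all nodes. We assume this from now on.

*The procedure and its cost.* Start at the root. At each visited node of positive height, list $I_v$ and visit its members. At each visited node of height 0, test the simplices of all classes. Unless an answer of type (a) appears, the simplices that pass cover $U_{\rm root}$.

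For large $\rho$ we have $2(5s^2\rho)^c\le\rho^{c+1}$. By Lemma 5(iii) and induction, deciding membership in $U_v$ at height $h$ takes $O(\rho^{(c+1)h})$ tests.

By Lemma 5(ii), $|I_v|\le\rho^{k+3}\le\rho^{c+1}$. By Lemma 5(iv), listing $I_v$ takes at most $\rho^{2c+k+2}$ probes. The number of tests spent on listing at height $h$ is therefore

$$O\big(\rho^{(c+1)(k-h)}\cdot\rho^{2c+k+2}\cdot\rho^{(c+1)(h-1)}\big)=O\big(\rho^{(c+1)(k+1)+k}\big).$$

The visited nodes of height 0 take

$$O\big(\rho^{(k+3)k}(\rho u)^n\big)=O\big(\rho^{(n-1)k^2+3k+n}\big)$$

tests. With $b=2np+n+4$ and a suitable constant $C\ge2q$, the total is at most

$$K(\rho)=C\rho^{(n-1)k^2+bk}.\tag{7}$$

The procedure is aborted if it would exceed this budget.

*Coverage.* Suppose that all points of $P$ are generic and that

$$\rho^{(n-1)k^2}\ge T^{n/2}.\tag{8}$$

Call a node of height $h$ *good* if $\nu(\Delta_v)\le\rho^{kh}u$. By (8), $T\le\rho^{k^2}u$, so the root is good. We show by induction that a good node of height $h$ satisfies

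$$|P_v\setminus U_v|\le\big(3\eta h+O(1/\rho)\big)|P_v|.\tag{9}$$

Let $h=0$. The leaves counted by $\nu(\Delta_v)$ have at most $qu$ defining hyperplanes. The classes crossed by these contain at most $q|P_v|/\rho$ points.

Take any other class, with enclosing simplex $\tau$. One of its points lies strictly inside one of those leaves. No defining hyperplane of that leaf crosses $\tau$, so $\Delta_v\cap\tau$ lies in the leaf. It is therefore settled, and the class is accepted.

Let $h>0$. Apply Lemma 3 to $\Delta_v$ with $r=\rho^k$ and $t=\rho^{k(h-1)}u$. For each of the $O(\rho^k)$ polytopes $S_i$, take the children supplied by Lemma 4(iii). They are good, since their polytopes lie in $\Delta_v\cap S_i$. Their point sets are pairwise disjoint, since every generic point lies in just one $S_i$. Together they miss at most

$$|E|+O(\rho^k)\cdot O(|P_v|/\rho^{k+1})=O(|P_v|/\rho)$$

points of $P_v$. For each of them, Lemma 5(i) gives

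$$|P_w\setminus U_v|\le|P_w\setminus U_w|+3\eta|P_w|.$$

Summing over these children and using the induction hypothesis proves (9). At the root, the uncovered fraction is at most $1/8+O(1/\rho)\le1/4$, so the procedure succeeds.

*Conclusion.* Let $\rho_*$ be the least sufficiently large value satisfying (8). Then $|\mathcal H|\le K(\rho_*)$, and (7) gives $K(\rho_*)=O(T^{n/2+b/k})$. The constant $b$ does not depend on $k$. Choose $k=\lceil2b/\theta\rceil$ and apply Proposition 2. □

**Remarks.** For $n=2$ the restriction to $q$-trees costs little. A partition of the square into $t$ convex polygons has $O(t)$ edges, and the trapezoidal construction of [20] refines it to a $q$-tree with $O(t\log 2t)$ leaves. Thus $O(t^{1+\theta}L)$ tests suffice whenever any partition into $t$ settled convex cells exists.

To solve (1), keep an interval $[\alpha,\beta]$ containing $f^*$ and a point of value at most $\beta$. The level problem with $\gamma=(\alpha+\beta)/2$ and $\varepsilon=(\beta-\alpha)/4$ shrinks the interval to at most $3/4$ of its length. The total cost is governed by the largest $T$ among the levels visited. We do not claim that a small tree at a single level makes a minimizer easy to find.

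## 5 Lower bounds

A *solver-based* algorithm knows $n,\gamma,\varepsilon,\Lambda$ and learns about the BMI through two kinds of request:

- For any polytope $M\subset X$, it receives a multiplier with $\min_M\varphi_Z\ge\psi(M)-\varepsilon/2$, together with the whole function $\varphi_Z$.
- For any $x\in X$, it receives $f(x)$ and an optimal $y$.

It may be randomized and must work with every valid solver. An answer of type (b) must consist of multipliers that it has received. The algorithms above are solver-based.

**Theorem 3.** *Fix $n\ge2$ and $q\ge2n+2$. For every solver-based algorithm and every large integer $t$, there are an instance and a deterministic solver for which $T\le t$, $L=O(\log t)$, and the expected number of requests is $\Omega(t^{n/2})$. The instance is diagonal, with dimensions polynomial in $t$.*

*Proof.* Use (4) with $\gamma=-2$ and $\varepsilon=1$. No answer of type (a) exists, and point requests are answered by $y=0$. The polyhedra $C_i$ are of two kinds: small *decoys*, and thin *slabs* in a hidden direction.

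*Decoys.* Put $v=t^{-n/2}$. For a large constant $C$, the decoys are all simplices with volume in $(0,Cv]$ and vertices in $v\mathbb Z^n\cap[-C,C]^n$. Their number $D$ is polynomial in $t$.

Every polytope $M\subset X$ of volume at most $v$ lies in a decoy. Indeed, $M+[-v,v]^n$ has volume $O(v)$. Dilating a largest inscribed simplex encloses it in a simplex $\Sigma$ of volume $O(v)$ and bounded diameter. Take a point of $M$ as the center of dilation, and round the vertices of $2\Sigma$ to the grid. Comparison of support functions shows that the result lies between $\Sigma$ and $3\Sigma$.

For a decoy, let the $g_{il}$ be its barycentric coordinates multiplied by $3D$. Then $\phi_i\ge-B_0$ on $X$ for all decoys, where $B_0\ge1$ is polynomial in $t$.

Suppose that $Z$ is supported on decoys. One of them has weight at least $1/D$. Wherever $\varphi_Z\ge-3$, the barycentric coordinates of that decoy are at least $-1$. Hence

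$$\operatorname{vol}\{x\in X:\varphi_Z(x)\ge-3\}=O(v).\tag{10}$$

*Slabs.* Let $a=(1,a_2,\dots,a_n)$, with the $a_i$ independent and uniform in $[0,1]$. Put $w=n/t$. The slabs are

$$(j-1)w\le\langle a,x\rangle\le jw,\qquad j=1,\dots,t,$$

with both defining functions multiplied by $4tB_0^2/w$. Cutting along their boundaries shows that $T\le t$. Also, $\Lambda$ can be taken polynomial in $t$ and independent of $a$.

*The solver.* Call $M$ a *hit* if $\operatorname{vol}M>v$ and the range of $\langle a,\cdot\rangle$ on $M$ has length at most $2w$. For a hit, the solver returns an optimal multiplier. Otherwise it returns a best multiplier supported on decoys, chosen independently of $a$.

This answer is optimal if $\operatorname{vol}M\le v$. If instead the range is longer than $2w$, every slab has $\phi_i<-2tB_0^2$ somewhere in $M$. Since $\psi(M)\ge-B_0$, an optimal multiplier puts total weight at most $1/(2B_0)$ on slabs. Moving this weight to a decoy loses at most $1/2$. So the solver is valid.

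*Hits are rare.* A fixed $M$ of volume above $v$ contains a simplex whose edge vectors $e_1,\dots,e_n$ from one vertex have determinant $\Omega(v)$ in absolute value. The set

$$\{a\in R^n:|\langle a,e_i\rangle|\le2w\ \ \forall i\}$$

has volume $O(w^n/v)$. It contains the cone from the origin over those $a$ for which $M$ is a hit. The volume of that cone is $1/n$ times the probability of a hit. This probability is thus $O(t^{-n/2})$.

Fix the random choices of the algorithm. Until its first hit, its requests do not depend on $a$. For a small constant $c_0>0$, with probability at least $1/2$ none of the first $c_0t^{n/2}$ requests is a hit. By (10), the multipliers received then certify a set of volume less than 1, so the algorithm cannot have stopped. Averaging over its random choices, some $a$ gives the stated expectation. □

An algorithm that reads the matrices is not subject to Theorem 3. The next result shows that the degree of its running time must still depend on $n$. As in [1], we reduce a hard problem to a gap in the size of the shortest proof.

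**Theorem 4.** *Let $n$ be part of the input, and take $q=2n+2$. Suppose an always-correct algorithm solves the level problem in expected time $F(n)(\ell+T)^d$, where $\ell$ is the input length, $F$ is computable and $d$ is constant. Then clique, parameterized by its size, has a randomized fixed-parameter algorithm. The same holds with $\kappa$ in place of $T$.*

*Proof.* It suffices to solve multicolored clique [10]. Here a graph has $n$ vertex classes, each numbered $1,\dots,N$, and we seek $a\in\{1,\dots,N\}^n$ that selects pairwise adjacent vertices. Let $g$ be a constant integer to be chosen, and assume $n\ge g+2$. By adding isolated vertices, we may take $N$ larger than any given computable function of $n$. Put $w=N^{-g}$.

Let $\mathcal P$ be the Sherali–Adams polytope [22] of vectors $z$ that specify, for every set of at most $g+2$ classes, a distribution on the cliques on those classes, with consistent marginals. If $\mathcal P$ is empty, there is no clique, so assume it is nonempty. Let $\mu(z)$ be the matrix of local second moments $\mathrm E[a_ia_j]$. It is linear in $z$.

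*The instance.* For a sufficiently large $B=N^{O(g)}$, interpret the diagonal blocks of $BZ$ as a vector $z\ge0$, a matrix $S\ge0$ of order $n+1$, and a scalar slack. Let $S_0$ be the leading $n\times n$ block of $S$. Let $e(z,S)$ be the sum of the absolute residuals in the equations of $\mathcal P$ and in $S_0=\mu(z)$. There is a BMI with

$$\varphi_Z(x)=-w^{-2}\,\hat x'S\hat x-\Lambda_0\,e(z,S).$$

To construct it, write constants as multiples of $\operatorname{Tr}Z$, and use $-|r|=\min_{|y|\le1}yr$ together with

$$-\hat x'S\hat x=\min\{\operatorname{Tr}\big(S(V-y\hat x'-\hat xy')\big):\ V\ge yy',\ \operatorname{Tr}V\le n+2\}.$$

By Hoffman's error bound for rational systems [21], we can choose $\Lambda_0$ with $N^{O(g)}$ bits such that $e(z,S)\le4/\Lambda_0$ implies $\|S_0-\mu(z^*)\|\le w$ for some $z^*\in\mathcal P$. Thus $\ell=N^{O(g)}$. Take $\gamma=-3$ and $\varepsilon=1$.

*If a clique $a$ exists.* Let $z$ be concentrated on $a$, and let $S=(a,-\beta)(a,-\beta)'$ with $0\le\beta\le nN$. Then $\varphi_Z\ge-1$ on the slab $|\langle a,x\rangle-\beta|\le w$. Such slabs cover $X$, so $T,\kappa\le N^{O(g)}$. Also $f\ge-1$, so the answer must have type (b).

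*If no clique exists.* Suppose that $M_Z=\{x\in X:\varphi_Z(x)\ge-4\}$ is nonempty, and take $z^*$ as above. We claim that $S_0$ has more than $g$ eigenvalues above $w$.

Suppose not. Form the $n\times g$ matrix of its top $g$ eigenvectors, and choose a set $I$ of $g$ rows with largest absolute determinant. By Cramer's rule, for each $i$ there are coefficients $|c_{ij}|\le1$ such that $e_i-\sum_{j\in I}c_{ij}e_j$ is orthogonal to those eigenvectors, where the $e_i$ are the coordinate vectors. Under the distribution given by $z^*$ on $I\cup\{i\}$, therefore,

$$\mathrm E\Big(a_i-\sum_{j\in I}c_{ij}a_j\Big)^2\le2w(g+1).$$

Draw $(a_j)_{j\in I}$ from its distribution, and complete it by rounding each $\sum_jc_{ij}a_j$ to the nearest integer. For any pair $i,i'$, compare the result with the distribution on $I\cup\{i,i'\}$. By Markov's inequality, the rounded values fail to name adjacent vertices with probability at most $16w(g+1)$. For large $N$, a union bound over the pairs produces a clique. This contradiction proves the claim.

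Any $x,\tilde x\in M_Z$ satisfy $(x-\tilde x)'S_0(x-\tilde x)\le16w^2$. So $M_Z$ has width at most $4\sqrt w$ in $g$ orthogonal directions, and its volume is at most $(4n)^nw^{g/2}$. Every answer of type (b) therefore contains at least $(4n)^{-n}N^{g^2/2}$ multipliers.

*Conclusion.* If a clique exists, the supposed algorithm has expected time at most $F(n)N^{Cdg}$, with $C$ an absolute constant. Choose $g>2Cd+2$ and $N>2F(n)(4n)^n$, and run the algorithm for twice that time. If a clique exists, it returns an answer of type (b) with probability at least $1/2$. If none exists, it has too little time to write such an answer. □

## 6 Concluding remarks

For problem (1)–(2) with a fixed number of complicating variables, a short Lagrangian proof of a lower bound can be found efficiently whenever one exists, at a loss of $\varepsilon$ in the bound. When the best subdivision is a $q$-tree with $T$ leaves, the cost of not knowing its directions is, for solver-based algorithms, $T^{n/2}$ LMI problems in the worst case, up to the factor $T^\theta L$.

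These are complexity results. The constants and the geometric overhead are large, and no numerical performance is claimed. The best exponent of $\kappa$, and the best exponent of $T$ for deterministic algorithms, remain open.

## References

[1] M. Alekhnovich, A. Razborov, Resolution is not automatizable unless W[P] is tractable, *SIAM J. Comput.* 38 (2008).

[2] F. Bachoc, T. Cesari, S. Gerchinovitz, Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.

[3] V. Balakrishnan, S. Boyd, Global optimization in control system analysis and design, *Control and Dynamic Systems* 53 (1992). (General background.)

[4] A. Ben-Tal, G. Eiger, V. Gershovitz, Global minimization by reducing the duality gap, *Math. Programming* 63 (1994).

[5] E. Beran, L. Vandenberghe, S. Boyd, A global BMI algorithm based on the generalized Benders decomposition, *Proc. ECC*, 1997.

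[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[7] L. Boveroux, M. Carvalho, A. Lodi, Q. Louveaux, On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422.

[8] B. Chazelle, Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* 9 (1993).

[9] B. Chazelle, M. Sharir, E. Welzl, Quasi-optimal upper bounds for simplex range searching and new zone theorems, *Algorithmica* 8 (1992).

[10] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015.

[11] S.S. Dey, Y. Dubey, M. Molinaro, P. Shah, A theoretical and computational analysis of full strong-branching, arXiv:2110.10754.

[12] M. Dür, R. Horst, Lagrange duality and partitioning techniques in nonconvex global optimization, *J. Optim. Theory Appl.* 95 (1997).

[13] K.C. Goh, M.G. Safonov, G.P. Papavassilopoulos, Global optimization for the biaffine matrix inequality problem, *J. Global Optim.* 7 (1995).

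[14] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] C. Grunau, S. Mitrović, R. Rubinfeld, A. Vakilian, Improved local computation algorithm for set cover via sparsification, *Proc. SODA*, 2020.

[16] R. Kannan, P.I. Barton, Convergence-order analysis of branch-and-bound algorithms for constrained problems, *J. Global Optim.* 71 (2018).

[17] S. Kedad-Sidhoum, A. Medvedev, F. Meunier, Finite adaptability in two-stage robust optimization: asymptotic optimality and tractability, arXiv:2305.05399.

[18] J. Matoušek, Efficient partition trees, *Discrete Comput. Geom.* 8 (1992).

[19] T. Matsui, NP-hardness of linear multiplicative programming and related problems, *J. Global Optim.* 9 (1996).

[20] M.S. Paterson, F.F. Yao, Efficient binary space partitions for hidden-surface removal and solid modeling, *Discrete Comput. Geom.* 5 (1990).

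[21] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

[22] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3 (1990).

[23] H.D. Tuan, P. Apkarian, Y. Nakashima, A new Lagrangian dual global optimization algorithm for solving bilinear matrix inequalities, *Int. J. Robust Nonlinear Control* 10 (2000).

[24] V.N. Vapnik, A.Ya. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory Probab. Appl.* 16 (1971).
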